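\documentclass[abstract,twocolumn,10pt,DIV=18]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Stabilization of Mechanical Systems by Modulated Random Vibrations:\\ A Hautus Test and a Trace Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
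We determine, in two settings, the infimum of the growth rates that open-loop parametric vibrations can impose on a linear mechanical system with symmetric stiffness, damping, and input operators. In the first setting, the damping is a scalar, the stiffness is bounded below and has compact resolvent in a Hilbert space, and the input operators are bounded and preserve its form domain. For positive damping, stabilization is then possible if and only if no non-decaying mode is annihilated by all input operators. It is achieved by any normalized, bounded, mixing, and sufficiently fast noise with a suitable periodic envelope, which depends on the system. In particular, a damped wave equation on a bounded domain with any number of unstable modes can be stabilized, in mean square and almost surely, by one scalar noise that acts on the potential in an arbitrarily small region. In the second setting, the dimension is finite and the symmetric damping is arbitrary. The infimum is then the largest normalized trace of an irreducible block, and it is approached by modulated noise plus a small periodic term.
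\end{abstract}

\section{Introduction}\label{sec:intro}
An unstable equilibrium can sometimes be stabilized without any measurement, just by shaking a parameter. The basic question is for which systems this is possible. For $\dot{x}=Ax$, there is a classical answer if the designer may choose how the vibration enters. Meerkov \cite{Meerkov} proved that a non-derogatory matrix $A$ can be stabilized by zero-mean vibrations if and only if $\tr A<0$. Arnold, Crauel, and Wihstutz \cite{ACW} showed that noise can push the top Lyapunov exponent arbitrarily close to the normalized trace. See \cite{CDI} for a deterministic version and \cite{CR} for parabolic equations.

In a mechanical system, the input directions are prescribed. A vibration acts only as a force, and one scalar signal usually drives many degrees of freedom at once while missing others. For prescribed directions, there are results on systems in companion form \cite{KW} and sufficient conditions for networks \cite{Qin}. A single input of rank one leads to Brockett's problem of time-varying output feedback \cite{Brockett}, \cite{MA}. It is also known that stiffness excitation can share the damping between two weakly damped modes \cite{Dohnal}. The standard tool for general mechanical systems is the averaged potential \cite{Baillieul}, \cite{Bullo}. Random vibrations of a pendulum are studied in \cite{Ovseyevich}. Suttner and Ebenbauer \cite{SE} recently extended the averaging principle of \cite{Bullo} to random vibrations, and they suggested stochastic stabilization conditions as a future application.

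At constant intensity, averaging only adds stiffness in the directions that are shaken. The system must therefore already be stable when these directions are clamped. For instance, shaking a small patch of a strongly unstable membrane cannot make the averaged system stable. We show that this restriction disappears when the intensity of the noise varies periodically in time.

Our main results give the infimum of the growth rates over \emph{all} continuous vibrations, for symmetric input operators of any rank. Theorem~\ref{thm:S} treats scalar damping in a Hilbert space, under the operator hypotheses of Assumption~\ref{ass:sym}. For positive damping, the system can be stabilized exactly when it passes the Hautus test \cite{Hautus}. The same test is necessary for state feedback through the same force directions, so open-loop noise stabilizes whenever feedback does. Theorem~\ref{thm:F} treats arbitrary symmetric damping in finite dimension and is a mechanical counterpart of the theorem in \cite{ACW}. Both theorems can be realized with the sine of a fast Brownian motion, which is the noise proposed in \cite{SE}, and both imply local stabilization of nonlinear systems. We are not aware of earlier necessary and sufficient conditions for either class of systems.

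Several tools are borrowed. The change of variables and its path-wise use are from \cite{Bullo}, \cite{SE}, and modulated oscillatory inputs appear in \cite{MCB}. The indefinite form in Section~\ref{sec:words} expresses reciprocity in the sense of \cite{Willems}. Lowering Lyapunov exponents by sending an expanding direction into a slower subspace is an idea of Ma\~n\'e, developed in \cite{BV}, \cite{BM}. The new step is to prove that the prescribed inputs can always produce such a cancellation.

\section{Motivation: Random Vibrations of Constant Intensity}\label{sec:motivation}
The affine connection systems in \cite{SE} have the form
\begin{equation}\label{eq:acs}
\nabla_{\dot q}\dot q \ = \ Y_0(q)+R(q)\dot q+\sum_{i=1}^mY_i(q)\,\dot U^i(t).
\end{equation}
Suppose that $\nabla$ belongs to a kinetic energy metric, that $R$ is symmetric, and that $Y_0,\ldots,Y_m$ are gradient fields which vanish at a point $q_*$. In orthonormal coordinates, the linearization at $q_*$ is
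\begin{equation}\label{eq:main}
\ddot q+D\dot q+Kq \ = \ \sum_{i=1}^m\dot U^i(t)\,B_iq
\end{equation}
with symmetric matrices $D$, $K$, and $B_i$.

Let $U^i(t)=\sigma^i\xi^i(t/\varepsilon)$ with constants $\sigma^i$ and a bounded ergodic noise $\xi$ of mean zero and unit covariance. The symmetric product of $B_iq$ with itself is $2B_i^2q$. Hence the averaged system of \cite{SE} reads
\begin{equation}\label{eq:const}
\ddot q+D\dot q+\Big(K+\sum_{i=1}^m(\sigma^i)^2B_i^2\Big)q \ = \ 0.
\end{equation}
It can only be asymptotically stable if its stiffness is positive definite, which requires
\begin{equation}\label{eq:classical}
\langle Kq,q\rangle>0 \quad\text{for all nonzero } q\in\textstyle\bigcap_i\ker B_i.
\end{equation}
For scalar damping, we will see that only the \emph{eigenvectors} of $K$ in the common kernel are a true obstruction.

\section{Mechanical Systems with Modulated Random Vibrations}\label{sec:setting}
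From now on, we consider \eqref{eq:main} in a real Hilbert space $\sH\neq\{0\}$ under the following standing assumption.
\begin{assumption}[symmetry]\label{ass:sym}
The operator $K$ is self-adjoint, bounded below, and has compact resolvent. Its form domain is denoted by $\sV$. The operators $D,B_1,\ldots,B_m$ are bounded and symmetric on $\sH$, and $B_i\sV\subset\sV$.
\end{assumption}
We treat two cases:
\begin{itemize}
\item[(S)] \emph{scalar damping}: $D=dI$ with $d\in\R$;
\item[(F)] \emph{finite dimension}: $\dim\sH<\infty$.
\end{itemize}
On $\sX:=\sV\times\sH$, define $\pi(q,v):=q$ and
\[
A(q,v):=(v,-Kq-Dv),\quad N_C(q,v):=(0,Cq),
\]
where $C$ is bounded and symmetric on $\sH$. Then $A$ generates a strongly continuous group, $N_C$ is compact, and $N_C^2=0$. We write $B(u):=\sum_iu^iB_i$ and
\[
N_i \ := \ N_{B_i^2}.
\]
The change of variables $x=(q,\dot q-B(U)q)$ from \cite{Bullo}, \cite{SE} turns \eqref{eq:main} into
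\begin{subequations}\label{eq:ode}
\begin{align}
\dot x(t) & \ = \ A(U(t))\,x(t),\\
A(u) & \ := \ A+L(u)-N_{B(u)^2},\\
L(u) & \ := \ \begin{pmatrix}B(u)&0\\-DB(u)&-B(u)\end{pmatrix}.
\end{align}
\end{subequations}
By the closed graph theorem, $A(u)-A$ is bounded on $\sX$. Thus \eqref{eq:ode} has a unique mild solution for every continuous path $U$, and this solution depends continuously on $U$. It is the solution in the sense of Sussmann \cite{Sussmann}; see \cite{SE} for its agreement with the It\^o and Stratonovich solutions in finite dimension.

\begin{definition}\label{def:rate}
A \emph{vibration} is an $\R^m$-valued process $U$ with continuous paths. The \emph{state} of \eqref{eq:main} is $z=(q,\dot q):=(I+N_{B(U)})x$, where $x$ solves \eqref{eq:ode}. The \emph{growth rate} $\lambda(U)$ is the infimum of all $\alpha$ such that, for every deterministic $z(0)$, the function $e^{-\alpha t}|z(t)|$ is almost surely bounded on $[0,\infty)$.
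\end{definition}

\begin{definition}\label{def:star}
In case \textup{(S)}, an eigenvalue of $K$ is \emph{hidden} if it has an eigenvector in $\bigcap_i\ker B_i$. Let $\kappa_*$ be the least hidden eigenvalue, or $+\infty$ if there is none, and set
\begin{equation}\label{eq:starS}
\lambda_* \ := \ -\tfrac d2+\sqrt{\max\{0,\tfrac{d^2}{4}-\kappa_*\}}.
\end{equation}
In case \textup{(F)}, take a maximal chain $0=\sX_0\subsetneq\cdots\subsetneq\sX_p=\sX$ of subspaces that are invariant under $A,N_{B_1},\ldots,N_{B_m}$. Call the quotients $\sX_j/\sX_{j-1}$ the \emph{blocks}, and set
\begin{equation}\label{eq:starF}
\lambda_* \ := \ \max_j\frac{\tr(A|_{\sX_j/\sX_{j-1}})}{\dim(\sX_j/\sX_{j-1})}.
\end{equation}
\end{definition}
By the Jordan--H\"older theorem, \eqref{eq:starF} does not depend on the chain. The two cases are treated separately, and our theorems imply that the formulas agree when both apply.

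\begin{proposition}\label{prop:lower}
In both cases, every vibration satisfies $\lambda(U)\geq\lambda_*$.
\end{proposition}
\begin{proof}
In case (S), consider the symplectic form
\begin{equation}\label{eq:omega}
\omega\big((q,v),(q',v')\big) \ := \ \langle q,v'\rangle-\langle v,q'\rangle.
\end{equation}
It is multiplied by $e^{-dt}$ under $e^{tA}$, while $L(u)$ and $N_C$ are skew with respect to $\omega$. Any two solutions thus satisfy $\omega(z(t),z'(t))=e^{-dt}\omega(z(0),z'(0))$, so $\lambda(U)\geq-d/2$. If $\kappa_*<d^2/4$ and $q_0$ is a corresponding eigenvector in $\bigcap_i\ker B_i$, then $e^{\lambda_*t}q_0$ solves \eqref{eq:main} for every $U$.

In case (F), we have $A(u)=e^{-N_{B(u)}}Ae^{N_{B(u)}}$. On each block, the transition matrix therefore has determinant $e^{t\tr A}$, where the trace is taken on that block. This gives the bound.
\end{proof}

To approach $\lambda_*$, we use noise of the following kind.
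\begin{assumption}[mixing]\label{ass:mix}
The $\R^m$-valued process $\xi$ is continuous, uniformly bounded, and adapted to a filtration $(\mathcal F_t)$. There is a bounded nonincreasing function $\theta$ with $\theta(r)\to0$ as $r\to\infty$ such that every entry $\eta$ of $\xi$ and of $\xi\xi^\top-I$ satisfies
\[
\big|\E[\eta(t+r)\mid\mathcal F_t]\big| \ \leq \ \theta(r),\qquad t,r\geq0.
\]
\end{assumption}
\begin{example}\label{ex:sin}
Let $W$ be Brownian motion in $\R^m$ and $\xi^i:=\sqrt2\sin W^i$. Up to normalization, this is the noise in \cite[Example~2]{SE}. Assumption~\ref{ass:mix} holds with $\theta(r)=2e^{-r/2}$.
\end{example}
Given continuous $T$-periodic functions $u,\sigma\colon\R\to\R^m$, we define the \emph{modulated random vibration}
\begin{equation}\label{eq:U}
U^i_\varepsilon(t) \ := \ u^i(t)+\sigma^i(t)\,\xi^i(t/\varepsilon)
\end{equation}
and its \emph{averaged system}
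\begin{equation}\label{eq:avg}
\dot{\bar x}=\bar A(t)\bar x,\quad \bar A(t):=A(u(t))-\sum_{i=1}^m\sigma^i(t)^2N_i.
\end{equation}

\begin{proposition}\label{prop:avg}
Suppose that Assumption~\ref{ass:mix} holds and that the transition operator of \eqref{eq:avg} over $[0,T]$ has norm less than $e^{\alpha T}$. Then, for all sufficiently small $\varepsilon>0$, all $n\geq0$, and all deterministic initial states, the solution of \eqref{eq:ode} with $U=U_\varepsilon$ satisfies
\begin{equation}\label{eq:super}
\E\big[|x(nT+T)|^2\mid\mathcal F_{nT/\varepsilon}\big] \ \leq \ e^{2\alpha T}|x(nT)|^2.
\end{equation}
\end{proposition}
\begin{proof}
We can write
\[
A(U_\varepsilon(s))-\bar A(s) \ = \ \sum_\eta\eta(s/\varepsilon)M_\eta(s),
\]
where $\eta$ runs through the entries in Assumption~\ref{ass:mix} and the operators $M_\eta(s)$ are deterministic and uniformly bounded. Let $\bar x$ solve \eqref{eq:avg} with $\bar x(nT)=x(nT)$. For $t\in[nT,nT+T]$, the error $y:=x-\bar x$ satisfies
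\begin{align*}
y(t) \ = \ & \int_{nT}^te^{(t-s)A}\big(A(U_\varepsilon(s))-A\big)y(s)\,\mathrm ds\\
&+\sum_\eta\int_{nT}^t\eta(s/\varepsilon)\,e^{(t-s)A}M_\eta(s)\bar x(s)\,\mathrm ds.
\end{align*}
Condition on $\mathcal F_{nT/\varepsilon}$. Then $\bar x$ is known, and the expectation of $\eta(s/\varepsilon)\eta(s'/\varepsilon)$ has modulus at most $\theta(|s-s'|/\varepsilon)\sup|\eta|$. Hence the second line has second moment at most
\[
c\,|x(nT)|^2\int_0^T\theta(r/\varepsilon)\,\mathrm dr
\]
with $c$ independent of $n$ and $\varepsilon$. The operators in the first line are uniformly bounded. By Gronwall's inequality, the second moment of $y(t)$ obeys the same bound with a larger $c$. The integral tends to zero with $\varepsilon$, and \eqref{eq:super} follows.
\end{proof}

\begin{remark}
In infinite dimension, this proposition depends on the randomness of the carrier $\xi$. Take $m=1$, $B_1=I$, $D=dI$, $u=0$, a constant $\sigma>0$, and $\xi(t)=\sqrt2\sin t$. If $\varepsilon=1/(2\sqrt\kappa)$ for a large eigenvalue $\kappa$ of $K$, then the corresponding mode obeys a Mathieu equation at principal resonance. Its growth rate is close to $\sigma/\sqrt2-d/2$, even if the averaged system is stable.
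\end{remark}

\section{Cancellation of Growth in the Averaged System}\label{sec:words}
\subsection{Words and Reciprocity}
We first replace the functions $u,\sigma$ by steps and impulses. In case (S), let $\mathcal U:=\{0\}$. In case (F), let $\mathcal U:=\{u\in\R^m:|u|<\delta\}$ for an arbitrary fixed $\delta>0$.
\begin{definition}
A \emph{word} is a finite product of \emph{flights} $e^{tA(u)}$ and \emph{kicks} $e^{-\tau N_i}=I-\tau N_i$, where $t,\tau\geq0$ and $u\in\mathcal U$. Its \emph{duration} is the sum of the flight times. The \emph{reverse} $h^\dagger$ of a word $h$ is obtained by reversing the order of the factors and replacing each $u$ by $-u$. A \emph{palindrome} is a word of positive duration whose list of factors is unchanged by reversal.
\end{definition}
A kick represents a short, strong burst of noise. It has only one sign, because noise only adds stiffness.

Define a bounded, symmetric, nondegenerate form on $\sX$ by
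\[
\Sigma\big((q,v),(q',v')\big):=\langle q,v'\rangle+\langle v,q'\rangle+\langle Dq,q'\rangle.
\]
For $x=(q,v)$ and $x'=(q',v')$ in the domain of $A$, we have
\begin{align*}
\Sigma(Ax,x') & \ = \ \langle v,v'\rangle-\langle Kq,q'\rangle,\\
\Sigma(N_Cx,x') & \ = \ \langle Cq,q'\rangle,\\
\Sigma(L(u)x,x') & \ = \ \langle B(u)q,v'\rangle-\langle v,B(u)q'\rangle.
\end{align*}
The first two expressions are symmetric and the third is skew. Consequently, every word satisfies
\begin{equation}\label{eq:recip}
\Sigma(hx,x') \ = \ \Sigma(x,h^\dagger x').
\end{equation}

Let $g$ be a word of duration $T>0$. Its \emph{exponents} $\lambda_1(g)\geq\lambda_2(g)\geq\cdots$ are the numbers $T^{-1}\log|\zeta|$, where $\zeta$ runs through the eigenvalues with algebraic multiplicity. In infinite dimension, $g-e^{TA}$ is compact, so $g$ has essential spectral radius $e^{-dT/2}$. There we list only the eigenvalues of larger modulus and continue the list with $-d/2$ if it is finite. Put $\Lambda_j:=\lambda_1+\cdots+\lambda_j$. We use the standard formula
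\begin{equation}\label{eq:gelfand}
e^{T\Lambda_j(g)} \ = \ \lim_{n\to\infty}\|{\wedge^j}g^n\|^{1/n} \ \leq \ \|{\wedge^j}g\|.
\end{equation}
In infinite dimension, it follows by splitting off finitely many eigenvalues and noting that each singular value of $g^n$ is at least the essential norm of $g^n$.

\begin{definition}\label{def:fast}
Let $g$ be a palindrome and let $k$ be an index with $\lambda_k(g)>\lambda_{k+1}(g)$ and $\lambda_k(g)>\lambda_*$. The real $k$-dimensional spectral subspace $F$ of the first $k$ exponents is called a \emph{fast subspace} of $g$. Its spectral projector is denoted by $\Pi$.
\end{definition}
For $x\in F$ and $y\in\ker\Pi$, equation \eqref{eq:recip} and the spectral gap give $\Sigma(x,y)=\Sigma(g^{-n}x,g^ny)\to0$. Thus $F$ and $\ker\Pi$ are $\Sigma$-orthogonal, and $\Sigma$ is nondegenerate on $F$. Fix a basis $e_1,\ldots,e_k$ of $F$. For a bounded operator $h$, set
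\[
\Gamma(h):=\big[\Sigma(he_a,he_b)\big]_{a,b},\qquad\phi(h):=\det\Gamma(h).
\]
Then every word satisfies
\begin{equation}\label{eq:cancel}
\det(\Pi h^\dagger h|_F) \ = \ \phi(h)/\phi(I).
\end{equation}
The aim of this section is to find a word with $\phi(h)=0$.

\subsection{A Signature Argument}
Let $\phi_Z(h)$ denote the derivative of $\phi(e^{\tau Z}h)$ at $\tau=0$. If $\phi(h)\neq0$, let $\Pi_h$ be the $\Sigma$-orthogonal projector onto $hF$. Then
\begin{subequations}\label{eq:phiZ}
\begin{align}
\phi_Z(h) & \ = \ 2\tr\big(\adj\Gamma(h)\,[\Sigma(he_a,Zhe_b)]_{a,b}\big)\label{eq:phiZa}\\
& \ = \ 2\,\phi(h)\tr(\Pi_hZ|_{hF}).\label{eq:phiZb}
\end{align}
\end{subequations}
Formula \eqref{eq:phiZa} is valid for every $h$ and is a continuous polynomial in $he_1,\ldots,he_k$.

\begin{proposition}\label{prop:focus}
Suppose that $\phi(h)\neq0$ for every word $h$. Let $C$ be bounded and symmetric with $\ker B_i\subset\ker C$ for some $i$. Then $\phi_{N_C}(h)=0$ for every word $h$.
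\end{proposition}
\begin{proof}
All flight times and kick sizes of a word can be shrunk continuously to zero. Hence the signature $(n_+,n_-)$ of $\Sigma$ on $hF$ is the same for all words, and $n_++n_-=k$.

Fix $h$ and put $F_0:=\{x\in hF:B_i\pi x=0\}$. Let $F_1$ be a complement of $F_0$ in $hF$, of dimension $r$. Let $F_+$ and $F_-$ be maximal subspaces of $F_0$ on which $\Sigma$ is positive and negative definite, respectively.

The kick $I-\tau N_i$ changes $\Sigma(x,x)$ by $-2\tau|B_i\pi x|^2$. For large $\tau$, the new form is negative definite on $F_-\oplus F_1$. Therefore
\begin{equation}\label{eq:nminus}
n_- \ \geq \ \dim F_-+r.
\end{equation}

Next, we let a short flight follow the kick. The form $\Sigma_s:=\Sigma(e^{sA}\cdot,e^{sA}\cdot)$ satisfies
\[
\Sigma_s\big(x,(0,y)\big)=\langle\pi e^{2sA}x,y\rangle=\langle q+2sv,y\rangle+o(s)
\]
for $x=(q,v)$. If $x\in F_0$ and $(0,y)\in N_iF_1$, then $\langle q,y\rangle=0$. Moreover, $N_iF_1$ has dimension $r$. For suitable bases of $F_+$ and $N_iF_1$, the joint Gram matrix of $\Sigma_s$ is thus
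\[
\begin{pmatrix}I+o(1)&O(s)\\O(s)&2sI+o(s)\end{pmatrix}.
\]
Fix $s>0$ so small that this matrix is positive definite. The space $(I-\tau N_i)(F_+\oplus F_1)$ is spanned by $F_+$ and the vectors $N_ix-x/\tau$ with $x\in F_1$. For large $\tau$, the form $\Sigma_s$ is positive definite on it. Therefore
\begin{equation}\label{eq:nplus}
n_+ \ \geq \ \dim F_++r.
\end{equation}

Let $F_0^\perp$ be the $\Sigma$-orthogonal complement of $F_0$ in $hF$, which has dimension $r$. By \eqref{eq:nminus} and \eqref{eq:nplus},
\[
\dim(F_0\cap F_0^\perp)=k-r-\dim F_+-\dim F_-\geq r.
\]
Hence $F_0^\perp\subset F_0$. The operator $\Pi_hN_C|_{hF}$ is $\Sigma$-symmetric and vanishes on $F_0$, so its range lies in $F_0^\perp$. Its square is therefore zero, and so is its trace.
\end{proof}

The conclusion of Proposition~\ref{prop:focus} is an identity. We will extend it to flights of negative duration and to kicks of the opposite sign, and then derive a contradiction.

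\subsection{Scalar Damping}
\begin{proposition}\label{prop:S}
In case \textup{(S)}, for every fast subspace of a palindrome $g$, there is a word $h$ with $\phi(h)=0$.
\end{proposition}
\begin{proof}
The variables $e^{dt/2}(q,v+dq/2)$ replace $(K,d)$ by $(K-d^2/4,0)$. They leave the kicks unchanged, carry $\Sigma$ to a positive multiple of the corresponding form with $D=0$, and shift all exponents and $\lambda_*$ by $d/2$. So we may assume $d=0$, and then $\lambda_k>\lambda_*\geq0$.

Let $G$ be the group generated by all words. It preserves the form $\omega$ in \eqref{eq:omega}. Since $g^{-n}\to0$ on $F$, we have $\omega=0$ on $F$, and hence on $hF$ for all $h\in G$. Conjugation by $\rho(q,v):=(q,-v)$ inverts every flight and every kick. Thus $\rho G\rho=G$ and $\rho g\rho=g^{-1}$. Also,
\begin{equation}\label{eq:rho}
\omega(x,\rho y)=-\Sigma(x,y),\quad\Sigma(x,\rho y)=-\omega(x,y).
\end{equation}
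Suppose that $\phi(h)\neq0$ for every word.

\emph{Step 1: extension to $G$.} The operator $K$ has only finitely many nonpositive eigenvalues. By expansion in eigenvectors, each orbit $e^{tA}x$ is a finite sum
\begin{equation}\label{eq:ap}
\textstyle\sum_{j,c}t^je^{ct}a_{jc}(t)
\end{equation}
with real $c$ and almost periodic functions $a_{jc}$. Continuous polynomials in such functions have the same form. If \eqref{eq:ap} vanishes for $t\geq0$, then it vanishes identically. Indeed, the coefficient of its fastest term tends to zero as $t\to\infty$, and an almost periodic function with this property is zero.

It follows that the identity $\phi_{N_i}(h)=0$ from Proposition~\ref{prop:focus} extends to negative flight times, one factor at a time. It is polynomial in the kick sizes, so it holds on all of $G$. Let $\mathfrak n$ be the norm-closed linear span of the operators $aN_ja^{-1}$ with $a\in G$ and $1\leq j\leq m$. Then
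\begin{equation}\label{eq:second}
\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\phi_{N_i}(e^{\tau Z}h)=0\qquad(h\in G,\ Z\in\mathfrak n),
\end{equation}
because this holds for the spanning operators and the left side is linear and continuous in $Z$.

\emph{Step 2: every nonzero $x\in F$ satisfies $B_j\pi e^{tA}x\neq0$ for some $j$ and $t\geq0$.} Otherwise, no kick affects the orbit of $x$, and $g^nx=e^{nTA}x$, where $T$ is the duration of $g$. Uniqueness of exponential and Fourier coefficients shows that, in each eigenspace of $K$, both components of $x$ lie in $\bigcap_j\ker B_j$. So only hidden eigenvalues occur in $x$, and the orbit grows at a rate of at most $\lambda_*$. This contradicts $\lambda_k>\lambda_*$.

\emph{Step 3: a nonnegative element of $\mathfrak n$ of finite rank.} Take $x_0\neq0$ in the spectral subspace of $g$ for the eigenvalues of modulus $e^{T\lambda_1}$. By Step~2, there are $j$ and $a=e^{tA}$ with $B_j\pi ax_0\neq0$. Define
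\[
Z_n \ := \ (ag^n)^{-1}N_j\,ag^n \ = \ \rho g^n\rho\,Z_0\,g^n \ \in \ \mathfrak n.
\]
The form
\[
\omega(x,Z_ny) \ = \ \langle B_j\pi ag^nx,B_j\pi ag^ny\rangle
\]
is symmetric and nonnegative. The sequence $B_j\pi ag^nx_0$ is a nonzero exponential polynomial whose bases all have modulus $e^{T\lambda_1}$. Hence $\limsup_n\|Z_n\|^{1/n}=e^{2T\lambda_1}$. On the other hand,
\[
\limsup_n\|Z_n-\rho\Pi\rho\,Z_n\Pi\|^{1/n}\leq e^{T(\lambda_1+\lambda_{k+1})},
\]
which is strictly smaller. The operators $\rho\Pi\rho\,Z_n\Pi$ lie in a fixed finite-dimensional space. So a subsequence of $Z_n/\|Z_n\|$ converges in norm to some $Z\in\mathfrak n\setminus\{0\}$ with range in $\rho F$. The form $\omega(\cdot,Z\cdot)$ is symmetric and nonnegative. Diagonalizing it gives a nonempty finite sum
\[
Z \ = \ \textstyle\sum_l\omega(\,\cdot\,,\rho x_l)\,\rho x_l,\qquad x_l\in F\setminus\{0\}.
\]

\emph{Step 4: the contradiction.} Let $h$ be any word and $y_l:=hx_l$. Conjugating $Z$ by $\rho h\rho\in G$ and using \eqref{eq:rho}, we obtain
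\[
Z' \ := \ -\textstyle\sum_l\Sigma(\,\cdot\,,y_l)\,\rho y_l \ \in \ \mathfrak n.
\]
Since $\omega$ vanishes on $hF$, each $\rho y_l$ is $\Sigma$-orthogonal to $hF$. Therefore $\Gamma(e^{\tau Z'}h)$ has zero derivative at $\tau=0$. Now \eqref{eq:phiZa} and \eqref{eq:second} give
\begin{align*}
0 & \ = \ 4\,\phi(h)\tr(\Pi_hN_iZ'|_{hF})\\
& \ = \ -4\,\phi(h)\textstyle\sum_l\Sigma(N_i\rho y_l,y_l)\\
& \ = \ -4\,\phi(h)\textstyle\sum_l|B_i\pi hx_l|^2.
\end{align*}
Thus $B_i\pi hx_1=0$ for every $i$ and every word $h$, contrary to Step~2.
\end{proof}

\subsection{General Damping in Finite Dimension}
For general $D$, the symplectic form is no longer available. We use the Lie algebra of the system instead.
\begin{proposition}\label{prop:F}
In case \textup{(F)}, for every fast subspace of a palindrome $g$, there is a word $h$ with $\phi(h)=0$. If each $B_i$ is semidefinite, the same holds with $\mathcal U=\{0\}$.
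\end{proposition}
\begin{proof}
The words generate a connected Lie group $G$. Its Lie algebra $\fg$ is generated by the $A(u)$ with $u\in\mathcal U$ and the $N_i$. Direct computation gives $L(u)=[A,N_{B(u)}]$ and
\begin{equation}\label{eq:jordan}
[N_C,[A,N_{C'}]] \ = \ N_{CC'+C'C}.
\end{equation}
The orthogonal projector $P_i$ onto the range of $B_i$ is a polynomial in $B_i^2$ without constant term. Hence $N_{P_i}\in\fg$. Since $\fg$ contains $A(u)-A(-u)=2L(u)$, it also contains $[N_{P_i},[A,N_{B_i}]]=2N_{B_i}$. If $B_i$ is semidefinite, then $B_i$ itself is such a polynomial in $B_i^2$, and $u=0$ suffices. In either situation, $\fg$ is generated by $A,N_{B_1},\ldots,N_{B_m}$.

These generators are $\Sigma$-symmetric. So $\fg=\fg_+\oplus\fg_-$ splits into its $\Sigma$-symmetric and $\Sigma$-skew elements, and $[\fg_+,\fg_+]\subset\fg_-$.

Suppose that $\phi(h)\neq0$ for every word. The group $G$ acts by left translation on the finite-dimensional space of restrictions to $G$ of polynomials of degree at most $2k$. The stabilizer of $\phi$ has the Lie algebra
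\[
\fk \ := \ \{Z\in\fg:\phi_Z=0\text{ on }G\}.
\]
It contains $\fg_-$ by the definition of $\phi$. It contains each $N_{P_i}$ by Proposition~\ref{prop:focus} and analytic continuation in the flight times and kick sizes.

\emph{Step 1: $\fk$ contains the ideal $\fs$ of $\fg$ generated by the $N_{P_i}$.} Fix $P=P_i\neq0$, and put $N:=N_P$ and
\[
H \ := \ [A,N] \ = \ \begin{pmatrix}P&0\\-DP&-P\end{pmatrix} \ \in \ \fg_-.
\]
By \eqref{eq:jordan}, $[H,N]=-2N$. The matrix $H$ is diagonalizable: its kernel is $\ker P\times\ker P$, and its eigenspaces for $1$ and $-1$ each have dimension $\operatorname{rank}P$. Thus $\operatorname{ad}H$ is diagonalizable on $\fg_+$. Let $M\in\fg_+$ be the component of $A$ for the eigenvalue $2$. Comparing components in $[A,N]=H$ yields $[M,N]=H$. So $(M,H,N)$ is an $\mathfrak{sl}_2$-triple. In a finite-dimensional representation, a vector annihilated by $H$ and $N$ is also annihilated by $M$. Hence $M\in\fk$.

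We now use a standard filtration (cf.~\cite{GS}):
\[
\fk_0:=\fk,\qquad\fk_{j+1}:=\{Z\in\fk_j:[Z,\fg]\subset\fk_j\}.
\]
The Jacobi identity gives $[\fk_a,\fk_b]\subset\fk_{a+b}$ by induction, and $\bigcap_j\fk_j$ is an ideal of $\fg$. Every $Z\in\fk\cap\fg_+$ lies in $\fk_1$, because $[Z,\fg_+]\subset\fg_-\subset\fk$ and $[Z,\fg_-]\subset[\fk,\fk]\subset\fk$. Thus $M,N\in\fk_1$. If $M,N\in\fk_j$, then $H\in\fk_{2j}$, and so $M,N\in\fk_{3j}$. Therefore $N\in\bigcap_j\fk_j$, which proves $\fs\subset\fk$.

The ideal $[\fs,\fs]$ contains each $N=-\frac12[H,N]$, so it equals $\fs$. By \eqref{eq:jordan}, $\fs$ contains all $N_{B_i}$. Hence $\fg=\R A+\fs$ and $\fs=[\fg,\fg]$.

\emph{Step 2: a constant determinant.} Let $S\subset G$ be the connected normal subgroup with Lie algebra $\fs$. Set $f(a):=\det(\Pi a|_F)$ and $\zeta:=\det(g|_F)$. For $a\in S$, Step~1 gives
\[
\phi(g^na)=\phi\big((g^nag^{-n})g^n\big)=\phi(g^n)=\zeta^{2n}\phi(I).
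\]
Because of the spectral gap, $\zeta^{-n}{\wedge^k}g^n\to{\wedge^k}\Pi$. Dividing by $\zeta^{2n}$ and passing to the limit, we get $f(a)^2=1$. Thus $f=1$ on $S$.

\emph{Step 3: the contradiction.} Replace $\sX$ by the direct sum of its blocks, and $g,\Pi,F$ by the induced objects. This changes neither the exponents nor $f$, since $\Pi$ is a polynomial in $g$ and $f(a)=\det(I-\Pi+\Pi a\Pi)$. Now $\fg$ acts completely reducibly. Its image is therefore the direct sum of its center and the image of $\fs$, which is semisimple.

Write ${\wedge^k}\sX=E_0\oplus E_1$, where $E_0$ consists of the vectors annihilated by $\fs$ and $E_1$ is the sum of the nontrivial irreducible $\fs$-submodules. Both summands are $G$-invariant. A generator $e$ of ${\wedge^k}F$ belongs to a simple eigenvalue of ${\wedge^k}g$, so it lies in one of them. Since $f=1$ on $S$, the projector ${\wedge^k}\Pi$ defines a nonzero $S$-invariant functional on the span of $Se$. A submodule of $E_1$ has no such functional. Hence $e\in E_0$, and $F$ is $\fs$-invariant.

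The center commutes with $g$ and so also preserves $F$. Thus $F$ is $\fg$-invariant and isomorphic to a direct sum of blocks. The operators $A(u)-A$ and $N_i$ lie in $[\fg,\fg]$ and have trace zero on $F$. It follows that $\Lambda_k(g)=\tr(A|_F)\leq k\lambda_*$, contrary to $\lambda_k(g)>\lambda_*$.
\end{proof}

\section{Stabilization by Modulated Random Vibrations}\label{sec:main}
We now use the cancellations from Section~\ref{sec:words} to close the gaps between the exponents above $\lambda_*$.
\begin{proposition}\label{prop:descent}
In both cases, for every $\alpha>\lambda_*$, there is a palindrome $g$ with $\lambda_1(g)<\alpha$.
\end{proposition}
\begin{proof}
Fix $\beta\in(\lambda_*,\alpha)$ and choose $J$ with $\Lambda_J(e^A)<J\beta$. In finite dimension, $J=\dim\sX$ works. In infinite dimension, every large $J$ works, since almost all exponents of $e^A$ equal $-d/2$.

Let $\mathcal P$ be the nonempty set of palindromes with $\Lambda_J<J\beta$, and put $\Psi:=\Lambda_1+\cdots+\Lambda_J$. This function is bounded below, because $\Lambda_j/j$ is at least $\tr A/\dim\sX$ in finite dimension and at least $-d/2$ otherwise. Let $\gamma:=(\alpha-\beta)/J$ and choose $g\in\mathcal P$ with
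\begin{equation}\label{eq:inf}
\Psi(g) \ < \ \inf\nolimits_{\mathcal P}\Psi+\gamma/2.
\end{equation}

Suppose that $\lambda_1(g)\geq\alpha$. Since $\lambda_J(g)<\beta$, there is $k<J$ with $\lambda_k(g)\geq\beta$ and $\lambda_k(g)-\lambda_{k+1}(g)>\gamma$. This index defines a fast subspace. Proposition~\ref{prop:S} or~\ref{prop:F} provides a word $h$ with $\phi(h)=0$. Consider the palindromes
\[
g_n \ := \ g^nh^\dagger h\,g^n.
\]
Their duration is $2nT+O(1)$, where $T$ is the duration of $g$. By \eqref{eq:gelfand}, $\limsup_n\Lambda_j(g_n)\leq\Lambda_j(g)$ for every $j$. In particular, $g_n\in\mathcal P$ for large $n$.

For $j=k$, write ${\wedge^k}g^n=\zeta^n{\wedge^k}\Pi+R_n$. Here $|\zeta|=e^{T\Lambda_k(g)}$ and $\|R_n\|=O(|\zeta|^ne^{-nT\gamma})$. By \eqref{eq:cancel},
\[
{\wedge^k}\Pi\;{\wedge^k}(h^\dagger h)\;{\wedge^k}\Pi \ = \ 0.
\]
Hence $\|{\wedge^k}g_n\|=O(|\zeta|^{2n}e^{-nT\gamma})$, and so
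\[
\limsup_n\Lambda_k(g_n) \ \leq \ \Lambda_k(g)-\gamma/2.
\]
Thus $\limsup_n\Psi(g_n)\leq\Psi(g)-\gamma/2$, which contradicts \eqref{eq:inf}.
\end{proof}

We say that a pair $(u,\sigma)$ of smooth functions with a common period \emph{achieves the rate} $\alpha$ if the following holds. For every $\xi$ as in Assumption~\ref{ass:mix}, there are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and every $z(0)\in\sX$, the state of \eqref{eq:main} under the vibration \eqref{eq:U} satisfies
\begin{subequations}\label{eq:rate}
\begin{align}
&\E|z(t)|^2 \ \leq \ c\,e^{2\alpha t}|z(0)|^2\quad\text{for all }t\geq0,\\
&\sup_{t\geq0}e^{-\alpha t}|z(t)| \ < \ \infty\quad\text{almost surely.}
\end{align}
\end{subequations}

\begin{theorem}[Hautus test]\label{thm:S}
Suppose that Assumption~\ref{ass:sym} holds and $D=dI$. Then the infimum of $\lambda(U)$ over all vibrations is the number $\lambda_*$ in \eqref{eq:starS}. Every rate $\alpha>\lambda_*$ is achieved by a pair $(0,\sigma)$. In particular, for $d>0$, a vibration with $\lambda(U)<0$ exists if and only if
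\begin{equation}\label{eq:hautus}
\ker(K-\kappa)\cap\textstyle\bigcap_i\ker B_i=\{0\}\quad\text{for all }\kappa\leq0.
\end{equation}
\end{theorem}

\begin{theorem}[trace formula]\label{thm:F}
Let $D,K,B_1,\ldots,B_m$ be real symmetric matrices. Then the infimum of $\lambda(U)$ over all vibrations is the number $\lambda_*$ in \eqref{eq:starF}. For every $\delta>0$, every rate $\alpha>\lambda_*$ is achieved by a pair $(u,\sigma)$ in which $u$ has mean zero and $|u|<\delta$. If each $B_i$ is semidefinite, one can take $u=0$. In particular, a vibration with $\lambda(U)<0$ exists if and only if $A$ has negative trace on every block.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:S} and~\ref{thm:F}]
The lower bounds are Proposition~\ref{prop:lower}. Let $\alpha>\lambda_*$. A sufficiently high power of the word from Proposition~\ref{prop:descent} is a palindrome $g$, of duration $T$ say, with $\|g\|<e^{\alpha T}$.

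The flights of $g$ define a step function $u\colon[0,T]\to\mathcal U$ that is odd about $T/2$. Approximate it in $L^1$ by smooth $\mathcal U$-valued functions with the same symmetry and with support in $(0,T)$. Keeping $T$ fixed, replace each kick $I-\tau N_i$ by a narrow smooth bump of $\sigma^i$ with $\int(\sigma^i)^2=\tau$. The bumps have disjoint supports in $(0,T)$, occur in the order of the kicks, and concentrate at the kick times.

The transition operators of \eqref{eq:avg} over $[0,T]$ then converge to $g$ in norm. This is clear in finite dimension. In infinite dimension, $u=0$, and $y:=e^{-tA}\bar x$ solves
\[
\dot y \ = \ -\textstyle\sum_i\sigma^i(t)^2\,e^{-tA}N_ie^{tA}\,y.
\]
Since $N_i$ is compact, $e^{-tA}N_ie^{tA}$ is norm continuous in $t$, and the convergence follows in the same way.

We thus obtain smooth $T$-periodic functions $u,\sigma$ to which Proposition~\ref{prop:avg} applies. By \eqref{eq:super}, $e^{-2\alpha nT}|x(nT)|^2$ is a nonnegative supermartingale. Its mean is nonincreasing and its paths are almost surely bounded. Since $U_\varepsilon$ is uniformly bounded, $|z(t)|\leq c\,|x(nT)|$ on $[nT,nT+T]$ with a deterministic constant. This proves \eqref{eq:rate}.
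\end{proof}

The contraction \eqref{eq:super} persists under nonlinear terms.
\begin{corollary}\label{cor:nonlinear}
In either theorem, let $\lambda_*<\alpha<0$, and let $\xi$ satisfy Assumption~\ref{ass:mix}. Consider
\begin{equation}\label{eq:nonlinear}
\dot x \ = \ A(U(t))\,x+\mathcal R(U(t),x),
\end{equation}
where $\mathcal R$ is continuous with values in $\sX$. Assume that, uniformly for $u$ in bounded sets, $\mathcal R(u,x)$ is Lipschitz in $x$ near $0$ and is $o(|x|)$ as $x\to0$. Then there are a vibration \eqref{eq:U} and $c,r>0$ such that, for $|x(0)|<r$, with probability at least $1-|x(0)|^2/r^2$ the solution is global and satisfies $|x(t)|\leq ce^{\alpha t}$ for all $t\geq0$.
\end{corollary}
\begin{proof}
Choose the vibration so that \eqref{eq:super} holds with a rate smaller than $\alpha$. By Gronwall's inequality, the nonlinear and linear period maps differ by $o(|x(nT)|)$, uniformly in the sample path. So \eqref{eq:super} holds for \eqref{eq:nonlinear} with rate $\alpha$ whenever $|x(nT)|\leq r$, for some $r>0$. Stop $e^{-2\alpha nT}|x(nT)|^2$ when it first exceeds $r^2$. The stopped sequence is a nonnegative supermartingale, and the maximal inequality gives the claim.
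\end{proof}
Under the hypotheses of Section~\ref{sec:motivation}, the transformed version of \eqref{eq:acs} has the form \eqref{eq:nonlinear} in local coordinates. So the corollary applies to these affine connection systems.

\section{Examples: Wave Equations and Coupled Oscillators}\label{sec:examples}
\begin{example}[noise in a small region]
Let $\mathcal O\subset\R^n$ be bounded, open, and connected. Let $d>0$ and $a\in L^\infty(\mathcal O)$, and let $\mu$ be a Lipschitz function on $\mathcal O$ that is not identically zero. Consider
\begin{equation}\label{eq:wave}
\partial_t^2q+d\,\partial_tq-\Delta q+a\,q \ = \ \dot U(t)\,\mu\,q
\end{equation}
with Dirichlet boundary conditions. Assumption~\ref{ass:sym} holds with $\sV=H^1_0(\mathcal O)$. By unique continuation \cite{JK}, no eigenfunction of $-\Delta+a$ vanishes on a nonempty open set. Hence $\lambda_*=-d/2$.

By Theorem~\ref{thm:S}, for every $\gamma<d/2$, there is a smooth periodic function $\sigma$ such that
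\[
U(t) \ = \ \sigma(t)\sin W(t/\varepsilon)
\]
with small $\varepsilon$ makes each solution decay like $e^{-\gamma t}$ in $H^1_0\times L^2$, in root mean square and almost surely. There is no condition on the number of unstable modes, on the sign of $\mu$, or on the size and position of its support. In contrast, \eqref{eq:classical} fails as soon as $a$ is sufficiently negative on a ball where $\mu$ vanishes. Then \eqref{eq:const} is unstable for every constant intensity.
\end{example}

\begin{example}[a graph test]
In case \textup{(F)}, let $\sH=\R^n$ and suppose that $A$ has distinct eigenvalues $s_1,\ldots,s_{2n}$ with eigenvectors $(q_a,s_aq_a)$. Join $a$ and $b$ by an edge if $q_a^\top B_iq_b\neq0$ for some $i$. The eigenvectors are orthogonal for the complex bilinear extension of $\Sigma$. So the entries of $N_{B_i}$ in this basis are nonzero multiples of the numbers $q_a^\top B_iq_b$, and the complex blocks correspond to the connected components of the graph. Therefore $\lambda_*$ is the largest mean of $\operatorname{Re}s_a$ over a component. For a connected graph,
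\[
\lambda_* \ = \ -\frac{\tr D}{2n}.
\]
Such a system can be stabilized exactly when $\tr D>0$, even if $K$ and $D$ are both indefinite.
\end{example}

\begin{example}[the Hautus test needs scalar damping]
Take $B_1=\operatorname{diag}(1,0)$ and
\[
D=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad K=\begin{pmatrix}0&4\\4&-8\end{pmatrix}.
\]
The damping is positive definite. The only mode of the unforced system with $B_1q=0$ is the stable mode $q=e^{-4t}(0,1)$. It spans an invariant line in $\sX$, and the trace of $A$ on the quotient is $-3+4=1$. Hence $\lambda_*\geq1/3$. No vibration stabilizes this system, although the input acts on every unstable mode.
\end{example}

\begin{example}[symmetry is needed]
Let $\sH=\R^2$, $K=-I$, and $D=dI$, and let $B_1$ be the rotation by a right angle. Then \eqref{eq:hautus} holds. However, $\frac{\mathrm d}{\mathrm dt}\Sigma(z,z)=2|z|^2$ for every vibration. So every solution with $\Sigma(z(0),z(0))>0$ grows exponentially.
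\end{example}

\section{Conclusions}
Under Assumption~\ref{ass:sym}, with scalar damping or in finite dimension, modulated random vibrations come arbitrarily close to the best growth rate of any vibration. The only obstructions are hidden modes and the invariance of a symplectic or volume contraction rate. Condition \eqref{eq:classical} of the averaged potential is not necessary for stabilization. The envelope depends on the system, and our proof gives no bound on its period or height. Such bounds remain open, as does the case of non-scalar damping in infinite dimension.

\end{document}
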